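\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for the Inertial Gradient Algorithm with Vanishing Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Adly, Ho and Nguyen proved that a Nesterov-type method with a single Tikhonov term $\eps_k=k^{-p}$, $0<p<2$, converges strongly to the minimum-norm minimizer of a smooth convex function. They gave rates for the values, the velocity and the distance to the Tikhonov path. We give a short proof of their theorem. It uses the usual two-term energy of accelerated gradient methods, with a comparison point that stays fixed during the iteration and is chosen only at the end, so that the motion of the path is never estimated. The argument also improves the rates: the velocity is $\OO(k^{-1})$ instead of $\OO(k^{-(2+p)/4})$, and the exponent for the distance to the path is doubled. The same proof gives their theorem for $p=2$. An appendix rederives their general Lyapunov inequality with its exact constants.

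\tableofcontents

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space and $f\colon\HH\to\mathbb{R}$ is a differentiable convex function whose gradient is $L$-Lipschitz. We suppose that the problem
\[
\min\{f(x):x\in\HH\}
\]
has solutions, and we write $x^*$ for the solution of least norm. This point is the limit, as $\eps\to0^+$, of the minimizer $x_\eps$ of $f+\frac{\eps}{2}\|\cdot\|^2$. To compute it, Adly, Ho and Nguyen \cite{AHN} study the iteration
\begin{equation}\label{triga}\tag{TRIGA}
\begin{cases}
y_k=x_k+(1-\delta\sqrt{s\eps_k})(x_k-x_{k-1}),\\
x_{k+1}=y_k-s\big(\nabla f(y_k)+\eps_ky_k\big).
\end{cases}
\end{equation}
Their main convergence theorem \cite[Theorem 3.1]{AHN} concerns $\eps_k=k^{-p}$ with $0<p<2$. It states that $x_k\to x^*$ strongly and that
\begin{equation}\label{eq:AHN}
\begin{gathered}
f(x_k)-\min f=\OO(k^{-p}),\\
\|x_k-x_{\eps_k}\|^2=\OO\big(k^{-\frac{2-p}{2}}\big),\qquad
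\|x_k-x_{k-1}\|=\OO\big(k^{-\frac{2+p}{4}}\big).
\end{gathered}
\end{equation}
For $\eps_k=c/k^2$ they obtain the first and third estimates with $p=2$ \cite[Theorem 3.3]{AHN}. Both results are deduced from a general Lyapunov inequality \cite[Theorem 2.5]{AHN}. Our purpose is to prove these statements more simply.

\subsection{Related works}

\subsubsection{Continuous-time dynamics}

Algorithm \eqref{triga} discretizes the equation
\[
\ddot x(t)+\delta\sqrt{\eps(t)}\,\dot x(t)+\nabla f(x(t))+\eps(t)x(t)=0
\]
of Attouch and L\'aszl\'o \cite{AL}. The continuous version of \eqref{eq:AHN} is due to Attouch, Balhag, Chbani and Riahi \cite{ABCR}. L\'aszl\'o \cite{Las} then allowed independent exponents in the damping and the regularization. The strong convergence proofs in \cite{ABCR,Las} center the energy at the moving point $x_{\eps(t)}$, and so need a bound on its derivative. Li, He and Xiao \cite{LHX} recently avoided this by centering a four-term energy at $x^*$. They first bound the energy, and then obtain strong convergence from a weak compactness argument and a second energy estimate. Their result includes the critical exponent $p=2$.

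\subsubsection{Discrete algorithms}

Karapetyants and L\'aszl\'o \cite{KL} proved strong convergence for a Nesterov-type scheme with two Tikhonov terms. The analysis of \eqref{triga} in \cite{AHN} adapts the moving-center method of \cite{ABCR}. It has a three-term energy and four auxiliary parameters subject to four inequalities, and it extracts the rates with the Stolz--Ces\`aro theorem.

Two later papers treat neighboring algorithms for composite objectives. Li, He and Xiao \cite{LHX} discretize the Tikhonov term implicitly. They obtain strong convergence, values $o(k^{-p})$ and velocity $o(k^{-p/2})$. For $p<2$, bounds of this form do not give the second and third estimates in \eqref{eq:AHN}. Shehu \cite{She} treats $p=2$ with momentum $(k-1)/(k+\alpha-1)$, and proves strong convergence and little-$o$ rates for all $\alpha>3$ and $c>0$. He starts from a one-step inequality for a four-term energy with an arbitrary target, and then shifts the target along the path at each step.

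Accelerated methods with vanishing regularization also appear in bilevel optimization. See \cite{MST}, and see \cite{SBY} for a regularized version of the strongly convex variant of FISTA.

\subsection{Motivation and main contributions}

The rates \eqref{eq:AHN} call for a comparison with $x_{\eps_k}$, but an energy with a moving center is awkward to estimate. We prove a recursion for an energy $W_k(u)$ centered at an \emph{arbitrary fixed} point $u$. This energy can be negative. That does no harm, because its two terms contract by the same factor. The resulting bound is uniform on the ball $\|u\|\le\|x^*\|$, which contains the whole path, so we may substitute $u=x_{\eps_k}$ afterwards.
\begin{itemize}
\item The proof needs no kinetic term and no estimate of the increments of the path.
\item The parameter system of \cite{AHN} is replaced by one scalar inequality. For $p<2$ it holds as soon as the auxiliary parameter is small.
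\item One induction bounds the energy by $\OO(k^{-2})$, both for $p<2$ and for $p=2$. It gives $\|x_k-x_{\eps_k}\|^2=\OO(k^{-(2-p)})$ and $\|x_k-x_{k-1}\|=\OO(k^{-1})$. To our knowledge these exponents are new for \eqref{triga} when $p<2$.
\end{itemize}

The tools are classical. The two-term energy, and the idea of testing a gradient step against a convex combination of $x_k$ and an arbitrary point, come from the standard analysis of accelerated methods \cite{Nes,BT,CP}. A weight in this combination that is chosen freely, rather than dictated by the momentum, is also used in \cite{She}. A linear error term is absorbed by strong convexity in \cite{LHX}, with $u=x^*$. The final scalar recursion is of the type studied by Chung \cite{Chu}. What we add is the uniform use of the comparison point, together with a Cauchy--Schwarz step that fits the two-term energy to the momentum of \eqref{triga}.

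\subsection{Outline of the paper}

Section~\ref{sec:general} proves the energy recursion. Section~\ref{sec:rates} deduces Theorems 3.1 and 3.3 of \cite{AHN} in a stronger form, and Section~\ref{sec:conclusion} concludes. These proofs do not use Theorem 2.5 of \cite{AHN}. We prove that theorem separately in Appendix~\ref{app}, so that all three are covered.

\section{The algorithm and its general convergence analysis}\label{sec:general}

\subsection{Tikhonov Regularized Inertial Gradient Algorithm (TRIGA)}

Let $(x_k)$ and $(y_k)$ be generated by \eqref{triga} from arbitrary $x_0,x_1\in\HH$. Besides the hypotheses on $f$ made above, we assume
\begin{equation}\label{A}\tag{$\mathcal{A}$}
\delta>0,\qquad s>0,\qquad sL<1,\qquad (\eps_k)\text{ is positive, nonincreasing and tends to }0.
\end{equation}
The analysis in \cite{AHN} also requires $sL<1$: this follows from their condition \eqref{K0}(iv), recalled in the appendix. We use the notation
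\[
r_k:=\sqrt{s\eps_k},\qquad h_k:=\frac1{r_k}-\frac1{r_{k-1}}\ge0,\qquad F_k(x):=2sf(x)+r_k^2\|x\|^2 .
\]
Thus $x_{\eps_k}$ minimizes $F_k$, and $x_{k+1}=y_k-\frac12\nabla F_k(y_k)$.

\subsection{Preparatory results}

The following facts are standard. Since $F_k-r_k^2\|\cdot\|^2$ is convex, for $x,u\in\HH$ and $\tau\in[0,1]$ we have
\begin{align}
F_k\big((1-\tau)x+\tau u\big)-F_k(u)&\le(1-\tau)\big[F_k(x)-F_k(u)-\tau r_k^2\|x-u\|^2\big],\label{eq:sc}\\
r_k^2\|x-x_{\eps_k}\|^2&\le F_k(x)-F_k(x_{\eps_k}).\label{eq:growth}
\end{align}

\begin{lemma}[cf.\ \cite{BT}]\label{lem:step}
If $s(L+\eps_k)\le1$, then for every $z\in\HH$,
\[
F_k(x_{k+1})+\|x_{k+1}-z\|^2\le F_k(z)+\|y_k-z\|^2 .
\]
\end{lemma}
\begin{proof}
Put $g:=y_k-x_{k+1}=\frac12\nabla F_k(y_k)$. As $\nabla F_k$ is $2$-Lipschitz and $F_k$ is convex,
\[
F_k(x_{k+1})\le F_k(y_k)-\|g\|^2\le F_k(z)+2\langle g,y_k-z\rangle-\|g\|^2 .
\]
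The last two terms add up to $\|y_k-z\|^2-\|x_{k+1}-z\|^2$.
\end{proof}

\begin{lemma}[cf.\ \cite{Att}]\label{lem:tikh}
If $f(u_k)\to\min f$ and $\limsup\|u_k\|\le\|x^*\|$, then $u_k\to x^*$ strongly. Moreover, $\|x_{\eps_k}\|\le\|x^*\|$ for all $k$, and $x_{\eps_k}\to x^*$ strongly.
\end{lemma}
\begin{proof}
By weak lower semicontinuity, each weak cluster point of the bounded sequence $(u_k)$ is a minimizer of norm at most $\|x^*\|$. Hence $u_k\rightharpoonup x^*$, and $\limsup\|u_k-x^*\|^2=\limsup\|u_k\|^2-\|x^*\|^2\le0$. The remaining claims follow because $F_k(x_{\eps_k})\le F_k(x^*)$ gives
$0\le f(x_{\eps_k})-\min f\le\frac{\eps_k}{2}(\|x^*\|^2-\|x_{\eps_k}\|^2)$.
\end{proof}

\subsection{Convergence analysis for a general sequence \texorpdfstring{$(\eps_k)$}{of parameters}}

Fix $\lambda>0$. For $u\in\HH$, set $z_k=z_k(u):=(1-\lambda r_k)x_k+\lambda r_ku$, and define
\[
W_k(u):=F_k(x_{k+1})-F_k(u)+\|x_{k+1}-z_k\|^2,\qquad M_k:=\sup_{\|u\|\le\|x^*\|}W_k(u).
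\]
The number $M_k$ is finite because $f$ is bounded below, and $M_k\ge W_k(x_{\eps_k})\ge0$. Note that
\begin{equation}\label{eq:xz}
x_{k+1}-z_k=(1-\lambda r_k)(x_{k+1}-x_k)+\lambda r_k(x_{k+1}-u).
\end{equation}
All the quantities of interest are controlled by $M_k$.

\begin{lemma}\label{lem:read}
For every $k\ge1$:
\begin{enumerate}
\item $f(x_{k+1})-\min f\le\dfrac{M_k}{2s}+\dfrac{\eps_k}{2}\big(\|x^*\|^2-\|x_{k+1}\|^2\big)$;
\item $r_k\|x_{k+1}-x_{\eps_k}\|\le\sqrt{M_k}$;
\item $(1-\lambda r_k)\|x_{k+1}-x_k\|\le(1+\lambda)\sqrt{M_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $u=x^*$ gives (i). Taking $u=x_{\eps_k}$ and using \eqref{eq:growth} gives
\[
r_k^2\|x_{k+1}-u\|^2+\|x_{k+1}-z_k\|^2\le M_k .
\]
This proves (ii), and (iii) then follows from \eqref{eq:xz}.
\end{proof}

\begin{definition}
The sequence $(\eps_k)$ and the number $\lambda>0$ satisfy condition \eqref{K} if $h_k$ has a finite limit $h$ and
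\begin{equation}\label{K}\tag{$\mathcal{K}$}
\lambda(\delta-\lambda-h)^2<2\delta-3\lambda .
\end{equation}
\end{definition}
Whatever the values of $\delta>0$ and $h$, this inequality holds for all small $\lambda>0$.

\begin{theorem}\label{thm:general}
Assume \eqref{A} and \eqref{K}. There are $k_0$ and $C$ such that, for all $k>k_0$, we have $\lambda r_k<1$ and
\begin{equation}\label{eq:rec}
W_k(u)\le(1-\lambda r_k)W_{k-1}(u)+Ch_k^2r_k^3\|u\|^2\qquad\text{for every }u\in\HH .
\end{equation}
In particular, $M_k\le(1-\lambda r_k)M_{k-1}+Ch_k^2r_k^3\|x^*\|^2$.
\end{theorem}

\begin{proof}
Choose $\sigma\in(0,1)$ such that $\lambda(\delta-\lambda-h)^2/\sigma<2\delta-3\lambda$. The identity $r_{k-1}-r_k=h_kr_kr_{k-1}$ shows that $r_{k-1}/r_k\to1$. Below, $k$ is larger than a threshold that does not depend on $u$; in particular $s(L+\eps_k)\le1$ and $\lambda r_{k-1}<1$. Put $e:=x_k-u$.

Lemma~\ref{lem:step} with $z=z_k$, followed by \eqref{eq:sc}, gives
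\begin{equation}\label{eq:one}
W_k(u)\le(1-\lambda r_k)\big[F_k(x_k)-F_k(u)-\lambda r_k^3\|e\|^2\big]+\|y_k-z_k\|^2 .
\end{equation}
We have $y_k-z_k=(1-\delta r_k)(x_k-x_{k-1})+\lambda r_ke$. Eliminating $x_k-x_{k-1}$ by means of \eqref{eq:xz} at index $k-1$, we get $y_k-z_k=\omega_k(x_k-z_{k-1})+\beta_ke$, where
\[
\omega_k=\frac{1-\delta r_k}{1-\lambda r_{k-1}},\qquad
\beta_k=\lambda(r_k-\omega_kr_{k-1})=\frac{\lambda r_kr_{k-1}(\delta-\lambda-h_k)}{1-\lambda r_{k-1}} .
\]
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:two}
\|y_k-z_k\|^2\le\Big(\omega_k^2+\frac{\beta_k^2}{\sigma\lambda r_k^3}\Big)\Big(\|x_k-z_{k-1}\|^2+\sigma\lambda r_k^3\|e\|^2\Big).
\end{equation}
The first factor equals
\[
1-2(\delta-\lambda)r_k+\frac{\lambda(\delta-\lambda-h)^2}{\sigma}\,r_k+o(r_k),
\]
which is at most $1-\lambda r_k$ for large $k$, by the choice of $\sigma$. Now insert \eqref{eq:two} into \eqref{eq:one}, and write $F_k=F_{k-1}-d_k\|\cdot\|^2$ with $d_k:=r_{k-1}^2-r_k^2\ge0$. The result is
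\begin{equation}\label{eq:three}
W_k(u)\le(1-\lambda r_k)\Big[W_{k-1}(u)+d_k\big(\|u\|^2-\|x_k\|^2\big)-(1-\sigma)\lambda r_k^3\|e\|^2\Big].
\end{equation}
Since $\|u\|^2-\|x_k\|^2\le2\|u\|\|e\|$, maximizing over $\|e\|$ bounds the sum of the last two terms in the bracket by $d_k^2\|u\|^2/((1-\sigma)\lambda r_k^3)$. Finally, $d_k=h_kr_kr_{k-1}(r_k+r_{k-1})\le3h_kr_k^3$ for large $k$. This proves \eqref{eq:rec} with $C=9/((1-\sigma)\lambda)$.
\end{proof}

\section{Convergence rates for particular cases}\label{sec:rates}

\subsection{\texorpdfstring{$\eps_k$ of order $1/k^p$, $0<p<2$}{The case 0<p<2}}

\begin{theorem}\label{thm:p}
Let $\eps_k=c/k^p$ with $c>0$ and $0<p<2$. For every $\delta>0$ and every $s>0$ with $sL<1$, the iterates of \eqref{triga} converge strongly to $x^*$, and
\begin{enumerate}
\item $f(x_k)-\min f=o(k^{-p})$;
\item $\|x_k-x_{\eps_k}\|^2=\OO(k^{-(2-p)})$;
\item $\|x_k-x_{k-1}\|=\OO(k^{-1})$.
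\end{enumerate}
\end{theorem}

\begin{proof}
We have $h_kr_k=1-(1-1/k)^{p/2}\le1/k$ and $kr_k\to+\infty$, so $h=0$. Fix $\lambda>0$ small enough for \eqref{K}. Theorem~\ref{thm:general} provides $k_1$ and $C_1,\eta>0$ such that, for $k>k_1$, we have $\lambda r_k<1$ and
\begin{equation}\label{eq:scalar}
M_k\le(1-\lambda r_k)M_{k-1}+\frac{C_1r_k}{k^2},\qquad(\lambda-\eta)r_k\ge\frac2k .
\end{equation}
(For the second inequality one can take $\eta=\lambda/2$.) Choose $B\ge C_1/\eta$ with $M_{k_1}\le B/(k_1+1)^2$. If $k>k_1$ and $M_{k-1}\le B/k^2$, then
\[
M_k\le\frac{B}{k^2}\big(1-(\lambda-\eta)r_k\big)\le\frac{B}{k^2}\Big(1-\frac2k\Big)\le\frac{B}{(k+1)^2}.
\]
By induction, $M_k=\OO(k^{-2})$.

Lemma~\ref{lem:read} now gives (iii) and $\|x_{k+1}-x_{\eps_k}\|=\OO(k^{p/2-1})$. Together these give (ii). Hence $x_k\to x^*$ by Lemma~\ref{lem:tikh}, and (i) follows from Lemma~\ref{lem:read}(i).
\end{proof}

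\begin{remark}
Since $2-p>\frac{2-p}{2}$ and $1>\frac{2+p}{4}$, each of the three estimates is stronger than its counterpart in \eqref{eq:AHN}. The case $c=1$ therefore contains \cite[Theorem 3.1]{AHN}.
\end{remark}

\subsection{\texorpdfstring{$\eps_k$ of order $1/k^2$}{The case p=2}}

For $\eps_k=c/k^2$ we have $h_k=h=1/\sqrt{sc}$ and $r_k=1/(hk)$. The momentum coefficient is $1-\alpha/k$, where $\alpha:=\delta/h$.

\begin{theorem}\label{thm:crit}
Let $\eps_k=c/k^2$ and assume \eqref{A}. Suppose that
\begin{equation}\label{eq:crit}
0<h(\delta-3h)<1,\qquad\text{that is,}\qquad 3<\alpha<3+sc .
\end{equation}
Then $f(x_k)-\min f=\OO(k^{-2})$ and $\|x_k-x_{k-1}\|=\OO(k^{-1})$.
\end{theorem}

\begin{proof}
At $\lambda=2h$, condition \eqref{K} reads $h(\delta-3h)^2<\delta-3h$, which is true by \eqref{eq:crit}. So \eqref{K} also holds for some $\lambda>2h$, and Theorem~\ref{thm:general} gives \eqref{eq:scalar} with $\eta=\lambda-2h$. The same induction yields $M_k=\OO(k^{-2})$, and Lemma~\ref{lem:read} concludes.
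\end{proof}

\begin{remark}
This contains \cite[Theorem 3.3]{AHN}. Write $\ell$ for the parameter called $\lambda$ there. The hypotheses of that theorem, with the system $(\mathcal{K}_1)$ under which it is stated, include
\[
h<\frac{2+q}{1+q}\,\ell-\delta,\qquad h<\delta-\ell,\qquad\frac{\ell^2}{b}+\ell(\delta-\ell)<1,\qquad sL<\frac{q}{1+q}
\]
for some $b,q,\ell>0$. Put $\kappa:=\delta-\ell$. The first two inequalities give $h<\delta-2\kappa$ and $h<\kappa$. Hence $3h<\delta$ and $h<\kappa<\delta/2$. The third then gives
\[
0<h(\delta-3h)<h(\delta-h)<\kappa(\delta-\kappa)<1 .
\]
\end{remark}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:crit} we also have $x_k\to x^*$, which \cite{AHN} does not assert. The argument is the bootstrap used for related schemes in \cite{She,LHX}. Since $f(x_k)\to\min f$, Lemma~\ref{lem:tikh} applied to subsequences gives $\liminf\|x_k\|\ge\|x^*\|$. Put $w_k:=\max\{W_k(x^*),0\}$ and $\nu:=\lambda/h>2$. Then \eqref{eq:three} gives $w_k\le(1-\nu/k)w_{k-1}+o(k^{-3})$. By Bernoulli's inequality,
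\[
k^\nu w_k\le(k-1)^\nu w_{k-1}+o(k^{\nu-3}),
\]
and summation gives $w_k=o(k^{-2})$. Therefore $\|x_{k+1}\|^2-\|x^*\|^2\le w_k/r_k^2\to0$, and Lemma~\ref{lem:tikh} applies.
\end{remark}

\section{Conclusion, perspective}\label{sec:conclusion}

The convergence theorems for \eqref{triga} follow from the ordinary two-term energy, once its comparison point is left free until the end. Two questions remain. We have not shown that the exponents in Theorem~\ref{thm:p}(ii) and (iii) are optimal. Also, the bound $\alpha<3+sc$ in Theorem~\ref{thm:crit} covers all the parameters allowed in \cite{AHN}, but it is absent from the results of \cite{She,LHX} on neighboring schemes, so we expect that it can be removed.

\appendix
\section{The Lyapunov inequality of Adly, Ho and Nguyen}\label{app}

We prove \cite[Theorem 2.5]{AHN} in our notation. It does not require $(h_k)$ to converge. The energy and the choice of estimates below are those of \cite{AHN}. The calculation is shorter because, in suitable variables, the mixed term produces a difference of squares.

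Let $a,b,q>0$ and $0<\ell<\delta$, and put $m_k:=1-\delta r_k$ and $t_k:=\ell r_k$. As in \cite{AHN}, the index $k_0\ge2$ is taken large enough that $m_k>0$ and $r_k<1$ for $k\ge k_0$. The hypothesis is that, for $k\ge k_0$,
\begin{equation}\label{K0}\tag{$\mathcal{K}_0$}
\begin{cases}
\text{(i)}&(1+q)(h_{k+1}+\delta/m_k-\ell)\le\ell r_{k+1}/r_k,\\
\text{(ii)}&(1/b-1)\ell^2+\delta\ell/m_k\le1,\\
\text{(iii)}&(1/a+1-q)\ell+(1+q)h_{k+1}+q\delta^2r_{k+1}/m_k\le\delta,\\
\text{(iv)}&sL(1+q+t_{k+1})\le q(1-r_k^2).
\end{cases}
\end{equation}
With $G_k:=F_k(x_k)-\min F_k$ and $\alpha_k:=\dfrac{(1+q)s}{m_k(1-r_k^2)}$, define
\begin{align*}
E_k&:=\frac{\alpha_k}{2s}G_k+\frac12\big\|t_k(x_k-x_{\eps_{k-1}})+x_k-x_{k-1}\big\|^2+\frac{qm_k}{2}\|x_k-x_{k-1}\|^2,\\
\mu_{k+1}&:=(h_{k+1}+\delta/m_k-\ell)\,r_k,\\
\theta_k&:=(a+b)t_k(1-\eps_k/\eps_{k-1})^2+\alpha_k(1+\mu_{k+1})(\eps_k-\eps_{k+1}).
\end{align*}

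\begin{theorem}[{\cite[Theorem 2.5]{AHN}}]
Under \eqref{A} and \eqref{K0}, for all $k\ge k_0$,
\[
(1+\mu_{k+1})E_{k+1}-E_k\le\frac{\theta_k}{2}\|x^*\|^2 .
\]
Consequently, if $\gamma_{k_0}>0$ and $\gamma_{k+1}=(1+\mu_{k+1})\gamma_k$, then
$\gamma_{k+1}E_{k+1}\le\gamma_{k_0}E_{k_0}+\frac12\|x^*\|^2\sum_{j=k_0}^k\gamma_j\theta_j$.
\end{theorem}

\begin{proof}
Write $m=m_k$, $r=r_k$ and $\mu=\mu_{k+1}=w+\rho$, where $w:=t_k/t_{k+1}-1\ge0$ and $\rho:=1/m-1-t_k>0$. Set
\[
v:=x_{k+1}-x_k,\qquad\xi:=t_{k+1}(x_{k+1}-x_{\eps_k}),\qquad g:=y_k-x_{k+1},\qquad\zeta:=x_{\eps_k}-x_{\eps_{k-1}} .
\]
Then $x_k-x_{k-1}=(v+g)/m$. We bound the three parts of $2(1+\mu)E_{k+1}-2E_k$ in turn.

\emph{Mixed part.} The vectors in the middle terms of $E_{k+1}$ and $E_k$ are $P'=\xi+v$ and $P=(1+w)\xi+(1+\rho)v+t_k\zeta+g/m$. Using $\|P-P'\|^2\ge0$,
\begin{align}
(1+\mu)\|P'\|^2-\|P\|^2&\le\langle(2+\mu)P'-2P,P'\rangle\notag\\
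&=(\rho-w)\big(\|\xi\|^2-\|v\|^2\big)-2t_k\langle\zeta,\xi+v\rangle-\frac2m\langle g,\xi+v\rangle.\label{eq:mix}
\end{align}

\emph{Kinetic part.} Since $m_{k+1}\le1$, this part is at most
\begin{equation}\label{eq:kin}
q(1+\mu)\|v\|^2-\frac qm\|v+g\|^2=q(w-t_k)\|v\|^2-\frac{2q}{m}\langle g,v\rangle-\frac qm\|g\|^2 .
\end{equation}

\emph{Potential part.} Let $\Delta:=F_k(x_{k+1})-\min F_k\ge0$. From $F_{k+1}\le F_k$ and $\min F_k\le F_k(x_{\eps_{k+1}})$ we get $G_{k+1}\le\Delta+s(\eps_k-\eps_{k+1})\|x^*\|^2$. As $\alpha_{k+1}\le\alpha_k$, this part is at most
\[
Q+\alpha_k(1+\mu)(\eps_k-\eps_{k+1})\|x^*\|^2,\qquad\text{where }Q:=\frac{\alpha_k}{s}\big[(1+\mu)\Delta-G_k\big].
\]
Smoothness gives $F_k(x_{k+1})\le F_k(y_k)-(2-sL-r^2)\|g\|^2$. Strong convexity gives $F_k(y_k)\le F_k(z)+2\langle g,y_k-z\rangle-r^2\|y_k-z\|^2$. Adding them, with $y_k=x_{k+1}+g$,
\[
F_k(x_{k+1})-F_k(z)\le2(1-r^2)\langle g,x_{k+1}-z\rangle+sL\|g\|^2-r^2\|x_{k+1}-z\|^2 .
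\]
Condition (i) says that $(1+q)\mu\le t_{k+1}$. Apply the last inequality with $z=x_k$ and with $z=x_{\eps_k}$, and use (iv) and $m(1-r^2)t_{k+1}\le\ell r$. This yields
\begin{equation}\label{eq:pot}
Q\le\frac{(1+q)(\Delta-G_k)+t_{k+1}\Delta}{m(1-r^2)}\le\frac2m\langle g,(1+q)v+\xi\rangle+\frac qm\|g\|^2-\frac r\ell\|\xi\|^2 .
\end{equation}

Add \eqref{eq:mix}, \eqref{eq:kin} and \eqref{eq:pot}. All terms containing $g$ cancel. After the bound $-2\langle\zeta,\xi+v\rangle\le(a+b)\|\zeta\|^2+\|\xi\|^2/b+\|v\|^2/a$, what remains is
\[
\Big(\rho-w+\frac{t_k}{b}-\frac r\ell\Big)\|\xi\|^2+\Big((1+q)w-\rho+\frac{t_k}{a}-qt_k\Big)\|v\|^2+(a+b)t_k\|\zeta\|^2 .
\]
Since $w=h_{k+1}r$ and $\rho=(\delta/m-\ell)r$, the first two coefficients are nonpositive by (ii) and (iii), respectively. Finally, $\nabla f(x_\eps)=-\eps x_\eps$ and the monotonicity of $\nabla f$ give $\eps_{k-1}\|\zeta\|^2\le(\eps_{k-1}-\eps_k)\langle x_{\eps_k},\zeta\rangle$. Hence $\|\zeta\|\le(1-\eps_k/\eps_{k-1})\|x^*\|$, and the first assertion follows. Multiplying it by $\gamma_k$ and summing gives the second.
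\end{proof}

\end{document}
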